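# Lossless Convexification of Control Constraints for Generic Nonlinear Systems with State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study finite horizon optimal control of nonlinear control-affine systems with a compact, semialgebraic, non-convex control set and smooth state constraints whose active gradients are independent. For generic time-varying dynamics, we prove that every trajectory with convexified controls can be replaced by one with the same end states and cost whose control lies, at almost every time, in a face of dimension at most $r+1$. Here $r$ is the number of active state constraints. For generic time-invariant dynamics the bound holds while the state is not at rest. It is attained on open sets of systems. In particular, for generic time-varying systems with a terminal or fuel cost, a lower bound on the control magnitude can be relaxed without loss if there are at least two more inputs than simultaneously active state constraints. The state constraints may be non-convex and may be active on any set of times.

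## 1 Introduction

This paper asks which non-convex control constraints can be convexified without loss when the dynamics are nonlinear and state constraints are active. The question comes from planetary soft landing, where thrust has a nonzero lower bound [2]. Açıkmeşe and Blackmore [1] treated linear systems whose control set is a convex body with a hole. Under controllability and transversality conditions, they showed that relaxed optimal controls avoid the hole if the state stays in the interior of its constraint set or, in some cases, touches the boundary at isolated times. They also remarked that their argument places the control on the boundary of the relaxed set, which is weaker than placing it at an extreme point.

Between the extreme points and the full boundary lie the edges, the two-dimensional faces, and so on. We determine which of these a generic nonlinear system needs. Under the assumptions of Section 2, and apart from rest times of time-invariant systems, Theorem 1 shows that one can always arrange

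$$\text{dimension of the face containing the control}\ \le\ 1+\text{number of active state constraints}.$$

Thus edges suffice away from the state constraints, whatever the number of states and inputs. A relaxed control then needs to mix only two control values. With three inputs, a hole can be filled without loss even if the trajectory slides along a smooth obstacle. One residual set of systems works for all boundary conditions, terminal costs and semialgebraic control sets at once. Theorem 2 shows that the bound cannot be lowered. Only the control constraints are convexified: the dynamics remain nonlinear, and we make no claim about running time.

Lossless convexification has been extended to nonlinear systems under rank conditions on the Jacobians of the dynamics [5], and to linear systems with active linear state constraints [17]; see the survey [21]. Exact replacement of relaxed trajectories is classical for linear systems without state constraints [22]. It is also known under concavity-type conditions [9]. Sufficient conditions for equality of optimal values under state constraints appear in [3,23]. In [11], bang-bang minimizers are obtained by perturbing a given problem.

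The closest earlier result is due to Chitour, Jean and Trélat [10], following [8]. They proved that generic systems with at least two inputs have no nontrivial minimizing singular trajectories, because the Goh condition [16] is overdetermined. We owe that idea to them. Their result concerns trajectories that are singular on a whole interval, without state constraints. See [6] for related generic results with controls in a ball, and [14] for Goh conditions with control constraints. Here the face may move with time, the singular and contact times may form Cantor sets, and every feasible trajectory must be replaced exactly.

Our main device is a derivation of the field of real numbers that allows a measurable control to be differentiated formally any number of times. Derivations are a classical tool in transcendence theory [4], and a similar notion of generic function appears in [20]. The variational argument draws on high order variations [18], inward variations [24], and the controllability of non-extremal relaxed trajectories [25].

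We use the following notation. A dot denotes the Euclidean inner product, and conv the convex hull. For a subfield $E\subset\mathbb R$, $\overline E$ is the field of real numbers algebraic over $E$. An array belongs to a field if all its entries do. A *derivation* is an additive map $D:\mathbb R\to\mathbb R$ with $D(ab)=aDb+bDa$. Smooth means $C^\infty$. Spaces of smooth maps carry the topology of locally uniform convergence of all derivatives, and *generic* refers to a countable intersection of open dense sets, also called a residual set.

## 2 Problem Formulation

Let $q\in\mathbb R^d$, $\nu\ge1$, and $x=(q,\dot q,\dots,q^{(\nu-1)})\in\mathbb R^n$. Put $z=(t,x)$ in the *time-varying case* and $z=x$ in the *time-invariant case*. For $u\in\mathbb R^m$ write $\tilde u=(1,u)$.

**Original Optimal Control Problem (OCP)**

$$
\begin{aligned}
\min\ & h_0(t_0,t_f,x(t_0),x(t_f))+\int_{t_0}^{t_f}g_0(u(t))\,dt\quad\text{s.t.}\\
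& q^{(\nu)}=F(z)\tilde u,\qquad x(t)\in\mathcal X,\qquad u(t)\in\mathcal U\quad\text{a.e.},\\
&(t_0,t_f,x(t_0),x(t_f))\in\mathcal E .
\end{aligned}\tag{1}
$$

The map $F$ is smooth with values in $\mathbb R^{d\times(m+1)}$. The set $\mathcal U$ is compact and semialgebraic, and $g_0$ is continuous and semialgebraic, possibly zero. The function $h_0$ and the set $\mathcal E$ are arbitrary. The state constraint set is

$$\mathcal X=\{x:\ c_i(q)\le0\ \text{for all } i\}$$

for finitely many smooth functions $c_i$. At every point of $\mathcal X$ the gradients of the active constraints are assumed linearly independent. Their number is $r(x)$, and $\bar r=\max_{\mathcal X}r$. When $\nabla c_i$ is paired with a vector in $\mathbb R^n$, it is padded with zeros.

For $\nu=1$, this is an arbitrary smooth control-affine system with constraints on the full state. For $\nu=2$, it is a second order system with position constraints. Genericity then refers to the forces, and the kinematics are exact.

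## 3 Main Technical Result

This section proves Theorem 1. Let $\omega=(u,\sigma)$ and

$$\mathcal V=\operatorname{conv}\{(u,g_0(u)):u\in\mathcal U\},$$

a compact convex semialgebraic set.

**Relaxed Optimal Control Problem (RCP)**

$$
\begin{aligned}
\min\ & h_0(t_0,t_f,x(t_0),x(t_f))+\xi(t_f)\quad\text{s.t.}\\
& q^{(\nu)}=F(z)\tilde u,\qquad \dot\xi=\sigma,\qquad \xi(t_0)=0,\\
& x(t)\in\mathcal X,\quad \omega(t)\in\mathcal V\ \text{ a.e.},\qquad (t_0,t_f,x(t_0),x(t_f))\in\mathcal E .
\end{aligned}\tag{2}
$$

Write the dynamics as $\dot x=f(t,x,\omega)$. Along a solution, put $A=\partial_xf$ and $B=\partial_\omega f$, and let $\Phi$ be the transition matrix of $A$. The last column of $B$ is zero. For $a=(a_u,a_\sigma)\in\mathbb R^{m+1}$ put $\bar a=(0,a_u)$, so that $Ba=(0,\dots,0,F\bar a)$. The faces of $\mathcal V$ on which $\sigma$ is least and greatest are $\mathcal V_{\min}$ and $\mathcal V_{\max}$.

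**Definition 1** *For $\omega\in\mathcal V$, let*
$$L(\omega)=\{e:\ \omega\pm\varepsilon e\in\mathcal V\text{ for some }\varepsilon>0\}.$$
*This is the direction space of the smallest face containing $\omega$. A feasible solution of the RCP is* reduced *if $B(t)$ is injective on $L(\omega(t))$ a.e.*

Let $\mathbb K$ be the field of real numbers algebraic over the coefficients in a semialgebraic description of $\mathcal V$. It is countable and has finite transcendence degree. We use these standard facts about sets and maps that are semialgebraic over $\mathbb K$ [7,12]:

- The class is closed under first order definitions, and families of nonempty sets have selections in the class.
- Every set has a finite partition into $C^2$ manifolds in the class, compatible with finitely many given subsets, on which finitely many given functions are $C^2$.
- The value of a map at $w$ lies in $\overline{\mathbb K(w)}$. A point of a set of dimension $\delta$ has transcendence degree at most $\delta$ over $\mathbb K$.

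Let $\mathbb K_z$ be generated by $\mathbb K$, $z$, and all derivatives of the $c_i$ at $q$, including those of order zero. Let $F_j$ be the $j$th derivative of $F$ at $z$. It is a symmetric $j$-linear map, described by $n_j$ distinct partial derivatives. The number of independent algebraic relations among $F_0,\dots,F_N$ is

$$\operatorname{def}_N(z)=n_0+\dots+n_N-\operatorname{trdeg}_{\mathbb K_z}\mathbb K_z(F_0,\dots,F_N).$$

**Condition 1** *For every $z$ there is an $N$ with $\operatorname{def}_N(z)\le N-n-2m$.*

**Lemma 1** *Fix the functions $c_i$.*

*(i) For every smooth $F$, Condition 1 holds for $F+P$ for Lebesgue almost every polynomial $P$ of degree at most $2n+2m+1$.*

*(ii) There is a residual set of $F$ on which Condition 1 holds for all $\mathcal U$ and $g_0$ simultaneously.*

**Proof:** Suppose that $\operatorname{def}_N(z)\ge n+2$. Among the entries of $(F_0,\dots,F_N)$, choose a transcendence basis and $n+2$ further entries. The minimal polynomials of the latter, cleared of denominators, give $n+2$ equations with independent gradients. Their coefficients are values at $z$ of functions in the countable ring generated by $\mathbb K$, the coordinates, and the derivatives of the $c_i$. Hence $(z,F_0,\dots,F_N)$ lies in one of countably many fixed submanifolds of codimension $n+2>\dim z$.

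Fix $F$ and one such submanifold. Send each of its points $(z,G)$ to the polynomial $P$ of degree at most $N$ for which $F+P$ has $N$-jet $G$ at $z$. This map is smooth, and its domain has smaller dimension than the space of polynomials. Its image is therefore null. So for almost every $P$, the system $F+P$ has $\operatorname{def}_N\le n+1$ everywhere. Taking $N=2n+2m+1$ proves (i).

Each submanifold is a countable union of compact sets. Avoiding one of these is an open condition on $F$, and it is dense by the preceding paragraph. Apply this for every $N$ with $\mathbb Q$ in place of $\mathbb K$. On the resulting residual set, $\operatorname{def}_N\le n+1+\operatorname{trdeg}_{\mathbb Q}\mathbb K$ for all $N$ and $\mathbb K$. This proves (ii). ∎

**Remark 1** *Explicit systems.* Suppose the $c_i$ are polynomials over $\mathbb K$. Every polynomial $F$ of degree $N=2n+2m+1$ whose coefficients are algebraically independent over $\mathbb K$ satisfies Condition 1. Indeed, its coefficients lie in $\mathbb K(z,F_0,\dots,F_N)$, so $\operatorname{def}_N(z)\le\dim z$. Linear systems do not satisfy Condition 1, so Theorem 1 does not contain the results of [1].

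The next lemma removes redundant inputs.

**Lemma 2** *Every feasible solution of the RCP can be made reduced without changing $x$ or $\xi(t_f)$, and without enlarging $L(\omega(t))$.*

**Proof:** Consider the controls $\omega'$ such that $\omega'(t)$ lies in the smallest face containing $\omega(t)$, $B\omega'=B\omega$ a.e., and $\int\sigma'=\int\sigma$. They form a nonempty, convex, weakly compact subset of $L^2$. Let $\omega'$ be an extreme point.

Suppose $B$ is not injective on $L(\omega')$ on a set of positive measure. Semialgebraic selection gives a measurable $e(t)\ne0$ on that set with $Be=0$ and $\omega'\pm e\in\mathcal V$. Choose a nonzero function $\chi$ supported there with $|\chi|\le1$ and $\int\chi e_\sigma=0$. The controls $\omega'\pm\chi e$ contradict extremality. ∎

The following two lemmas replace repeated differentiation of switching functions.

**Lemma 3** *Let $\varphi_1,\varphi_2,\dots$ be real functions on an interval, each differentiable a.e. For almost every $t$ there is a derivation $D$, zero on $\mathbb K$, with $D(\varphi_i(t))=\dot\varphi_i(t)$ for all $i$.*

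**Proof:** There are countably many polynomials $P$ over $\mathbb K$, and each function $P(\varphi(\cdot))$ has countably many isolated zeros. Thus, for almost every $t$, every relation $P(\varphi(t))=0$ implies $\sum_i\partial_iP(\varphi(t))\dot\varphi_i(t)=0$. The prescribed values therefore define a derivation from $\mathbb K[\varphi(t)]$ into $\mathbb R$. In characteristic zero it extends to $\mathbb R$: first to the fraction field, then to a transcendence basis, and finally to the remaining algebraic extension [19, Ch. VIII]. ∎

Along a solution put $v=\dot z(t)$. Call $D$ *adapted at $t$* if it vanishes on $\mathbb K$, $Dz=v$, and $D(\varphi(z))=\partial\varphi(z)v$ whenever $\varphi$ is a derivative, of any order $\ge0$, of $F$ or of some $c_i$. By Lemma 3, adapted derivations exist at almost every time. We will use that $D\overline E\subset\overline{E(DE)}$ for every subfield $E$, which follows by applying $D$ to minimal polynomials.

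**Lemma 4** *Assume Condition 1. Let $D$ be adapted at $t$, with $v\ne0$. Let $p\in\mathbb R^n$ and $w\in\mathbb R^\kappa$ with $\kappa<2m$, and put*
$$E_0=\overline{\mathbb K_z(p,w,F_0)},\qquad E_j'=\overline{E_{j-1}(D^jw)},\qquad E_j=\overline{E_j'(F_j)}\quad(j\ge1).$$
*Suppose that $u(t)\in E_0$ and $Dp\in E_1$. Then there are at most $\kappa$ linearly independent linear forms $\ell$ with coefficients in $E_0$ such that $\ell(F_1)\in E_1'$.*

**Proof:** We have $v\in E_0$ and $D\mathbb K_z\subset E_0$. Checking generators gives $DE_{j-1}\subset E_j$ and $DE_j'\subset E_{j+1}'$.

Suppose there are $\kappa+1$ such forms. For each of them we claim that
$$\ell\big(F_j[v,\dots,v,\cdot\,]\big)\in E_j'\qquad(j\ge1).\tag{3}$$
The case $j=1$ is the hypothesis. Applying $D$ to the left side gives the corresponding expression for $j+1$, plus terms in which $D$ acts on $\ell$ or $v$. Those terms lie in $E_j\subset E'_{j+1}$, which proves (3) by induction.

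Since $v\neq0$, the map $G\mapsto G[v,\dots,v,\cdot\,]$ from symmetric $j$-linear maps to linear maps is onto. Hence (3) gives $\kappa+1$ independent linear equations for $F_j$ over $E_j'$, and
$$\operatorname{trdeg}_{E_{j-1}}E_j\le\kappa+n_j-(\kappa+1)=n_j-1 .$$
Also $\operatorname{trdeg}_{\mathbb K_z}E_0\le n+\kappa+n_0$. Summing gives $\operatorname{def}_N(z)\ge N-n-\kappa>N-n-2m$ for every $N$. This contradicts Condition 1. ∎

In Lemmas 5–7 we assume Condition 1 and fix a reduced feasible solution. The times to be eliminated are
$$\mathcal T=\{t:\ \dot z(t)\ne0,\ \dim L(\omega(t))\ge r(x(t))+2\}.$$
Let $\psi_i(t,x,\omega)$ be the $\nu$th time derivative of $c_i(q)$ along the dynamics. It equals $\nabla c_i\cdot F\tilde u$ plus a term that lies in $\mathbb K_z$ and does not depend on $\omega$.

**Lemma 5** *Up to a null set, $\mathcal T$ is a countable union of compact sets $S\subset\mathcal T\cap(t_0,t_f)$ with the following properties.*

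*(a) The same constraints, say $c_1,\dots,c_r$, are active throughout $S$, and $r\le m-2$. On $S$, their first $\nu-1$ time derivatives and $\psi=(\psi_1,\dots,\psi_r)$ vanish. We write $M=\partial_\omega\psi$.*

*(b) The control is continuous on $S$ and takes values in a $C^2$ manifold $\Sigma\subset\mathcal V$. Each of $\mathcal V_{\min}$ and $\mathcal V_{\max}$ contains $\Sigma$ or is disjoint from it. For $t\in S$, $M(t)$ maps $T_{\omega(t)}\Sigma$ onto $\mathbb R^r$.*

*(c) There are continuous $a,b:S\to\mathbb R^{m+1}$, with values in $\overline{\mathbb K_z(u,F_0)}$, such that $Ma=Mb=0$, the vectors $Ba$ and $Bb$ are independent, and $\omega+k_1a+k_2b\in\mathcal V$ whenever $|k_1|,|k_2|\le1$.*

**Proof:** Split $\mathcal T$ according to the active constraints. The derivative of an absolutely continuous function vanishes a.e. on its zero set. Also $\dim L(\omega)\le\operatorname{rank}B\le m$. This gives (a).

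Since the solution is reduced, $(0,1)\notin L(\omega)$. So $\sigma$ is an endpoint of the fiber of $\mathcal V$ over $u$, and $\sigma\in\overline{\mathbb K(u)}$. Cover the set of fiber endpoints by finitely many $C^2$ graphs $\Sigma$ over manifolds in $\mathbb R^m$, semialgebraic over $\mathbb K$ and compatible with $\mathcal V_{\min}$ and $\mathcal V_{\max}$. Split $\mathcal T$ accordingly.

The space $L(\omega)\cap\ker M$ has dimension at least two, and $B$ is injective on it. Select small independent vectors $a,b$ in this space, semialgebraically in $(\omega,M)$. Lusin's theorem gives the compact sets and the continuity statements.

It remains to prove surjectivity in (b) at times where an adapted $D$ exists. Let $e_1,\dots,e_\delta\in\overline{\mathbb K(u)}$ be a basis of $T_\omega\Sigma$. The vectors $\bar e_l$ are independent because $\Sigma$ is a graph. If surjectivity fails, there is a vector $\zeta=\sum\lambda_i\nabla c_i\ne0$, with some $\lambda_i=1$, such that $\zeta\cdot F\bar e_l=0$ for all $l$.

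Apply Lemma 4 with $p=0$. Let $w$ consist of a transcendence basis of $\mathbb K(u)$ over $\mathbb K$ and the other $r-1$ numbers $\lambda_i$. Then $\kappa\le\delta+r-1<2m$. Applying $D$ to $\psi_i=0$ and $\zeta\cdot F\bar e_l=0$ gives
$$\nabla c_i\cdot F_1[v]\tilde u\in E_1',\qquad \zeta\cdot F_1[v]\bar e_l\in E_1' .$$
These $r+\delta$ forms are independent, because the $\nabla c_i$ are independent and so are $\tilde u,\bar e_1,\dots,\bar e_\delta$. This contradicts Lemma 4. ∎

Fix one such set $S$. For $t\in S$, freeze $t$, $a(t)$ and $b(t)$, and consider the vector fields $f_a=\partial_\omega f(t,\cdot)a$ and $f_b=\partial_\omega f(t,\cdot)b$. Their bracket at $x(t)$ is
$$[f_a,f_b]=\partial f_b\,f_a-\partial f_a\,f_b=\big(0,\dots,0,\ F_1[Ba]\bar b-F_1[Bb]\bar a\big).$$
In the time-varying case, state directions such as $Ba$ are given a zero time component.

**Lemma 6** *Let $p$ have bounded variation on an interval $J$. Let $\eta\in\{0,\pm1\}$, $\mathcal V'\in\{\mathcal V,\mathcal V_{\min},\mathcal V_{\max}\}$, and $y=B^Tp+(0,\eta)$. Suppose that, for almost every $t\in S\cap J$ and some numbers $\dot\mu_i(t)$,*
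$$\dot p=-A^Tp+\sum_{i=1}^r\dot\mu_i\nabla c_i,\qquad \omega\in\operatorname*{argmax}_{\omega'\in\mathcal V'}y\cdot\omega',\qquad p\cdot[f_a,f_b]=0.\tag{4}$$
*Then $p=0$ a.e. on $S\cap J$.*

**Proof:** By Lemma 3, at almost every such time there is an adapted $D$ with $Dp=\dot p$. Write $p=(p_1,\dots,p_\nu)$ in blocks, and put $\pi=p_\nu$. If $\pi=0$, then (4) gives $Dp_j=-p_{j-1}$ for $j\ge2$, so $p=0$. We show that $\pi\neq0$ is impossible.

Let $\varphi(u')=\min\{-\eta\sigma':(u',\sigma')\in\mathcal V'\}$, a convex function. By (4), $y_u\in\partial\varphi(u)$. Hence $u$ is the unique minimizer of $\varphi(u')+\frac12\|u'-(u+y_u)\|^2$. It follows that $u$ and $y_u$ lie in $\overline{\mathbb K(u+y_u)}$.

Apply Lemma 4 with $w=(u+y_u,\dot\mu)$, so that $\kappa=m+r<2m$. Then $Dp\in E_1$ and $Du,Dy_u\in E_1'$. For a coordinate vector $e$ of $\mathbb R^m\times\{0\}$, apply $D$ to $y\cdot e=p\cdot Be$. Apply $D$ also to $\psi_i=0$. Together with the last equation in (4), this shows that $E_1'$ contains the $m+r+1$ numbers
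$$\pi\cdot\big(F_1[v]\bar e-F_1[Be]\tilde u\big),\qquad \nabla c_i\cdot F_1[v]\tilde u,\qquad \pi\cdot\big(F_1[Ba]\bar b-F_1[Bb]\bar a\big).$$

These are linear forms in $F_1$ with coefficients in $E_0$. A vanishing linear combination has the tensor form
$$\pi\otimes\big(v\otimes\bar e-Be\otimes\tilde u+k(Ba\otimes\bar b-Bb\otimes\bar a)\big)+\zeta\otimes v\otimes\tilde u=0,$$
with $e\in\mathbb R^m\times\{0\}$ and $\zeta\in\operatorname{span}\{\nabla c_i\}$. Project the last factor onto $\{0\}\times\mathbb R^m$ along $\tilde u$. Since $\pi\ne0$,
$$v\otimes\bar e+k(Ba\otimes\bar b-Bb\otimes\bar a)=0.$$
The tensor in parentheses has rank two, and the first term has rank at most one. So $k=0$, then $e=0$, and then $\zeta=0$. The forms are independent, contradicting Lemma 4. ∎

We now use the absence of multipliers to modify the trajectory on a short interval.

**Lemma 7** *Every density point $\bar t$ of $S$ lies in arbitrarily short intervals $[\alpha,\beta]$ with the following property. Some $\mathcal V$-valued control on $[\alpha,\beta]$ steers $x(\alpha)$ to $x(\beta)$ with the same integral of $\sigma$, along a trajectory that stays in a prescribed neighborhood of $x(\bar t)$ and satisfies all state constraints strictly on $(\alpha,\beta)$.*

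*If $r=0$, the control can take its values at extreme points of $\mathcal V$, and $x(\alpha),x(\beta)$ can be replaced by any sufficiently close states.*

**Proof:** If $\omega(t)\in\mathcal V_{\min}$ a.e. near $\bar t$, or $\omega(t)\in\mathcal V_{\max}$ a.e. near $\bar t$, let $\mathcal V'$ be that face. Call this the *flat case*. In the flat case every $\mathcal V'$-valued control preserves the integral of $\sigma$, so we omit the $\xi$-component below and set $\eta=0$. Otherwise let $\mathcal V'=\mathcal V$. In both cases $\mathcal V'$ contains $\Sigma$ and the points in Lemma 5(c).

We work on a short interval $I$ around $\bar t$. Since velocities are locally bounded, all trajectories below stay near $x(\bar t)$, and only $c_1,\dots,c_r$ can become active.

[i] *Inward variations.* By Lemma 5(a,b), there are $\omega^\pm\in\Sigma$ with
$$(\pm1)^\nu\psi_i(\bar t,x(\bar t),\omega^\pm)<0\qquad(i=1,\dots,r).$$
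For $t_1\in S\cap I$ and $\varepsilon\in[0,1]$, let $x_\varepsilon^\pm$ have control $(1-\varepsilon)\omega+\varepsilon\omega^\pm$ and pass through $x(t_1)$ at time $t_1$. The function $\Delta=c_i(x^\pm_\varepsilon)-(1-\varepsilon)c_i(x)$ and its first $\nu-1$ derivatives vanish at $t_1$. Moreover,
$$\Delta^{(\nu)}=(1-\varepsilon)\big[\psi_i(t,x^\pm_\varepsilon,\omega)-\psi_i(t,x,\omega)\big]+\varepsilon\psi_i(t,x^\pm_\varepsilon,\omega^\pm).$$
The bracket is $O(\varepsilon|I|)$. For short $I$ there is therefore a constant $k_0>0$ such that
$$c_i(x_\varepsilon^\pm(t))\le(1-\varepsilon)c_i(x(t))-\varepsilon k_0|t-t_1|^\nu\quad\text{for }\pm(t-t_1)\ge0.\tag{5}$$
Let $\zeta^\pm_{t_1}=\partial_\varepsilon x^\pm_\varepsilon|_{\varepsilon=0}$. It solves $\dot\zeta=A\zeta+B(\omega^\pm-\omega)$ with $\zeta(t_1)=0$, and (5) gives
$$\nabla c_i\cdot\zeta_{t_1}^\pm(t)<0\quad\text{if }c_i(x(t))=0\text{ and }\pm(t-t_1)>0.\tag{6}$$

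[ii] *Loops tangent to the constraints.* Let $s$ be a density point of $S$ interior to $I$. In this step, quantities without a time argument are evaluated at $s$. Let $C$ be the Jacobian in $x$ of the $(\nu-1)$th time derivatives of $c_1,\dots,c_r$. Then $\psi=Cf$ and $M=CB$. Let $R$ be a right inverse of $M$ with values in $T_\omega\Sigma$, and put
$$\vartheta(s)=-RC[f_a,f_b],\qquad \Lambda(s)=[f_a,f_b]+B\vartheta(s).$$
We have $\nabla c_i\cdot\Lambda=0$. For $\nu=1$ this is the identity $C\Lambda=0$. For $\nu>1$ it holds because only the last block of $\Lambda$ can be nonzero.

Consider the planar loops
$$W_1+\mathrm iW_2=\sum_{l=1}^{n+2}w_le^{2\pi\mathrm il\tau},\qquad\sum_lw_l=0,\qquad\tau\in[0,1].$$
They vanish at both ends, have mean zero, and form a real space of dimension $2n+2$. Their signed area $\int_0^1W_1W_2'=\pi\sum l|w_l|^2$ is positive definite. For $t\in[s,s+h]$, put $\tau=(t-s)/h$ and
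$$\delta\omega(t)=\mathbf 1_S(t)\big(W_1'(\tau)a(t)+W_2'(\tau)b(t)\big).$$
For each small $h$, choose a loop of area $1$ satisfying the $n+1$ linear equations
$$\int_s^{s+h}\Phi(s+h,t)B(t)\delta\omega(t)\,dt=0,\qquad\int_s^{s+h}\delta\sigma(t)\,dt=0.\tag{7}$$
Choose likewise a loop of area $-1$ in the conjugate space. Multiplying the appropriate one by $\sqrt{|\lambda|}$ gives a loop of area $\lambda$. It is continuous in $\lambda$ and is $O(\sqrt{|\lambda|})$ in $C^1$, uniformly in $h$.

Put $\hat W=W_1a+W_2b$ and
$$\chi(\tau)=-R\,\partial_x\psi\big(s,x,\omega+\hat W'(\tau)\big)B\hat W(\tau).$$
Let $\Pi$ be a $C^1$ retraction onto $\Sigma$ near $\omega(s)$. The *loop control* equals $\omega(t)$ off $S$. On $S\cap[s,s+h]$ it is
$$\tfrac12\big(\omega(t)+2\delta\omega(t)\big)+\tfrac12\Pi\big(\omega(t)+2h\chi(\tau)\big)=\omega(t)+\delta\omega(t)+h\chi(\tau)+o(h).$$
For small $h$ and $|\lambda|$, it takes values in $\mathcal V'$.

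Suppose $x_h(s)-x(s)=O(h^2)$ and the control $\omega_h$ of $x_h$ is within $O(h^2)$ of the loop control. Since $[s,s+h]\setminus S$ has measure $o(h)$,
$$x_h(t)-x(t)=hB\hat W(\tau)+o(h).$$
Apply variation of constants to $x_h-x$. The term linear in $\delta\omega$ vanishes by (7). The terms quadratic in $x_h-x$ contribute $O(h^3)$. Up to $o(h^2)$, the mixed term and the correction contribute $h^2$ times
$$\int_0^1(W_1'\partial f_a+W_2'\partial f_b)(W_1f_a+W_2f_b)\,d\tau+B\int_0^1\chi\,d\tau .$$
The first integral is $\lambda[f_a,f_b]$. Since $W$ has mean zero and $C$ is a Jacobian,
$$\int_0^1\chi\,d\tau=-\lambda R\big(\partial(Cf_b)f_a-\partial(Cf_a)f_b\big)=\lambda\vartheta.$$
Thus, across $[s,s+h]$,
$$(x_h-x,\ \xi_h-\xi)\quad\text{changes by}\quad h^2\lambda(\Lambda,\vartheta_\sigma)+o(h^2).\tag{8}$$

We also need the constraints during the loop. On $S$ we have $M(t)\delta\omega(t)=0$, and the definition of $\chi$ gives $\psi(t,x_h,\omega_h)-\psi(t,x,\omega)=o(h)$. Off $S$ this difference is $O(h)$. Its $L^1$ norm is therefore $o(h^2)$. The derivatives of $c_i(x_h)-c_i(x)$ of order less than $\nu$ are $O(h^2)$ at $s$. Hence
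$$c_i(x_h)-c_i(x)\quad\text{varies by }o(h^2)\text{ on }[s,s+h].\tag{9}$$
All these estimates are uniform for small $|\lambda|$.

[iii] *Separation.* Choose $\alpha<\alpha'<\bar t<\beta'<\beta$ in $S\cap I$. Put $J=[\alpha',\beta']$ and $Z_i=\{t\in J:c_i(x(t))=0\}$. A *variation* consists of:

- a number $\theta\ge0$;
- a function $k(\omega'-\omega)$ on $J$, with $k\ge0$ and $\omega'$ measurable and $\mathcal V'$-valued;
- real numbers $\lambda_s$ at finitely many density points $s$ of $S$ in $(\alpha',\beta')$.

Variations form a convex cone. Given one, let $\zeta$ solve $\dot\zeta=A\zeta+kB(\omega'-\omega)$ on $J$, with $\zeta(\alpha')=\theta\zeta^+_\alpha(\alpha')$ and jumps $\lambda_s\Lambda(s)$. The functions $\gamma_i=\nabla c_i\cdot\zeta$ are continuous. Define the *mismatch* $e=(e_x,e_\xi)$ by
$$e_x=\zeta(\beta')-\theta\zeta^-_\beta(\beta'),$$
$$e_\xi=\theta\int_\alpha^{\alpha'}(\sigma^+-\sigma)+\theta\int_{\beta'}^\beta(\sigma^--\sigma)+k\int_J(\sigma'-\sigma)+\sum_s\lambda_s\vartheta_\sigma(s).$$

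We claim that every $e$ near zero is the mismatch of a variation with $\gamma_i<0$ on $Z_i$ for all $i$.

Let $\Gamma$ be the convex set of pairs $(e,\gamma')$, where $\gamma_i'\in C(Z_i)$ and some variation with mismatch $e$ has $\gamma_i<\gamma_i'$ on $Z_i$. It suffices to show that $0$ is interior to $\Gamma$. Suppose not. If the mismatches fill their finite dimensional space, then $\Gamma$ has interior and can be separated from $0$. If they do not, they lie in a closed half-space. In either case there is a nonzero triple $(p_*,\eta,\mu)$, with nonnegative measures $\mu_i$ on $Z_i$, such that every variation satisfies
$$p_*\cdot e_x+\eta e_\xi-\sum_i\int\gamma_i\,d\mu_i\le0.\tag{10}$$
Scale it so that $\eta\in\{0,\pm1\}$, and put
$$p(t)=\Phi(\beta',t)^Tp_*-\sum_i\int_{[t,\beta']}\Phi(t',t)^T\nabla c_i\,d\mu_i(t'),\qquad y=B^Tp+(0,\eta).$$
For $\theta=0$, inequality (10) becomes
$$k\int_Jy\cdot(\omega'-\omega)+\sum_s\lambda_s\big(p\cdot[f_a,f_b]+y\cdot\vartheta\big)(s)\le0.$$
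So $\omega$ maximizes $y\cdot\omega'$ over $\mathcal V'$ a.e. Since $\Sigma\subset\mathcal V'$, it follows that $y\cdot\vartheta=0$ a.e. on $S\cap J$. The numbers $\lambda_s$ have either sign, so (4) holds. By Lemma 6, $p=0$ a.e. on $S\cap J$.

Choose $s\in S\cap(\alpha',\beta')$ at which $p(s)=0$ and the maximum condition holds. Then $\omega(s)$ maximizes $\eta\sigma$ over $\mathcal V'$. By Lemma 5(b), so do $\omega^\pm$. The maximum condition now gives $p\cdot B(\omega^\pm-\omega)\le0$ a.e. on $J$. Integration by parts gives
$$0=\int_{\alpha'}^sp\cdot B(\omega^+-\omega)+\sum_i\int_{[\alpha',s)}\nabla c_i\cdot\zeta^+_{\alpha'}\,d\mu_i,$$
$$0=\int_s^{\beta'}p\cdot B(\omega^--\omega)+\sum_i\int_{[s,\beta')}\nabla c_i\cdot\zeta^-_{\beta'}\,d\mu_i .$$
By (6), $\mu$ vanishes on $(\alpha',\beta')$. Hence $p$ vanishes there too. So $\omega$ maximizes $\eta\sigma$ a.e. near $\bar t$, and the definition of the flat case forces $\eta=0$.

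Only the atoms of $\mu$ at the ends of $J$ remain, and
$$p(\alpha')=-\sum_i\mu_i\{\alpha'\}\nabla c_i,\qquad p_*=\sum_i\mu_i\{\beta'\}\nabla c_i .$$
Take $\theta=1$, $k=0$ and no loops in (10). This gives
$$-\sum_i\mu_i\{\alpha'\}\,\nabla c_i\cdot\zeta^+_\alpha(\alpha')-\sum_i\mu_i\{\beta'\}\,\nabla c_i\cdot\zeta^-_\beta(\beta')\le0 .$$
By (6), the atoms vanish. Thus $(p_*,\eta,\mu)=0$, a contradiction. The claim follows.

[iv] *Exact matching.* Choose a simplex $\mathcal D$ with $0$ in its interior whose vertices are mismatches of variations as in the claim. Interpolate these variations affinely over $e\in\mathcal D$. Scale them, and $\mathcal D$, so that all $|\lambda_s|$ are small enough for [ii].

For small $h$ define a $\mathcal V'$-valued control as follows. On $[\alpha,\alpha']$ and $[\beta',\beta]$ use the $+$ and $-$ controls of [i], respectively, with $\varepsilon=h^2\theta$. On $J$ insert the loop controls into $\omega$, call the result $\hat\omega$, and use $(1-h^2k)\hat\omega+h^2k\omega'$. This control is continuous in $e$ as an element of $L^1$.

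Integrate forward from $x(\alpha)$ and backward from $x(\beta)$, in both cases to time $\beta'$. Let $G_h(e)$ consist of the forward state minus the backward state, and the change in $\int_\alpha^\beta\sigma$. Linearization outside the loops, together with (8) and (9), gives uniformly on $\mathcal D$
$$G_h(e)=h^2e+o(h^2),\qquad c_i(x_h)=c_i(x)+h^2\gamma_i+o(h^2)\ \text{ on }J.$$
For small $h$, the continuous map $e\mapsto e-h^{-2}G_h(e)$ sends $\mathcal D$ into its interior. By Brouwer's theorem it has a fixed point, which is a zero of $G_h$.

The function $\gamma_i$ is uniformly negative on a neighborhood of $Z_i$, and $c_i(x)$ is uniformly negative on the rest of $J$. Hence $c_i(x_h)<0$ on $J$. If $r\ge1$, then $\gamma_1(\alpha')<0$ forces $\theta>0$, and (5) gives strict feasibility on $(\alpha,\alpha']\cup[\beta',\beta)$. This proves the first assertion.

Now let $r=0$ and fix $h$. We apply the usual chattering construction [15]. Average the controls over the cells of a fine partition. Using a partition of unity on $\mathcal V'$, approximate each average by a convex combination of finitely many fixed extreme points, with continuous weights. On each cell, use these points in succession for times proportional to the weights. The new controls are continuous in $e$. As the approximation is refined, their primitives, and hence their trajectories, converge uniformly in $e$ to the old ones. So $G_h$ changes by an arbitrarily small continuous map. The same is true when the end states are moved slightly. Brouwer's theorem still applies. ∎

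We can now prove the main result.

**Theorem 1** *Assume Condition 1. For every feasible solution $(t_0,t_f,x,\omega)$ of the RCP and every $\varepsilon>0$, there is a feasible solution $(t_0,t_f,x',\omega')$ with the same end states and the same $\xi(t_f)$ such that $\max_t\|x'(t)-x(t)\|<\varepsilon$ and*
$$\dim L(\omega'(t))\le r(x'(t))+1.\tag{11}$$
*In the time-varying case, (11) holds for almost every $t$. In the time-invariant case, it holds for almost every $t$ with $\dot x'(t)\ne0$.*

**Proof:** Make the solution reduced by Lemma 2. By Lemmas 5 and 7, almost every time in $\mathcal T$ with $r\ge1$ lies in arbitrarily short replacement intervals on which the state changes by less than $\varepsilon/3$. Vitali's covering theorem gives countably many disjoint such intervals that cover almost all of these times.

Make all the replacements. Each preserves the integral of $(f,\sigma)$ over its interval, and the integrands are uniformly bounded. The result is therefore a feasible solution with the same end states and cost. No constraint is active in the interiors of the intervals, so the new set $\mathcal T$ has $r=0$ almost everywhere.

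Apply Lemma 2 again, which does not enlarge $\mathcal T$. Repeat the covering argument, now using the extreme point controls of Lemma 7. On the new intervals $\dim L=0$, and outside them $\mathcal T$ is null. ∎

## 4 Convexification of the OCP

This section applies Theorem 1 to the OCP. Call $(u,\sigma)\in\mathcal V$ *realizable* if $u\in\mathcal U$ and $g_0(u)\le\sigma$.

**Condition 2** *Every face of $\mathcal V$ of dimension at most $\bar r+1$ consists of realizable points. In the time-invariant case, in addition, $\omega\in\mathcal V$ is realizable whenever $f(x,\omega)=0$ for some $x\in\mathcal X$.*

**Corollary 1** *Assume Conditions 1 and 2. For every feasible solution of the RCP there is a feasible solution of the OCP with the same boundary data and no greater cost. The two problems have the same infimum, and the OCP attains it whenever the RCP does.*

**Proof:** The control given by Theorem 1 is realizable a.e. Conversely, every feasible solution of the OCP is feasible for the RCP with $\sigma=g_0(u)$, at the same cost. ∎

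Suppose that $\mathcal E$ is compact, $h_0$ is continuous, and the feasible trajectories of the RCP form a nonempty uniformly bounded family. Filippov's theorem [13] then gives an optimal solution of the RCP. In this situation Corollary 1 is an existence theorem for the OCP without convexity of its velocity sets.

The next corollary treats the two classes of control sets and costs convexified in [1].

**Corollary 2** *Assume Condition 1, $m\ge\bar r+2$, and one of the following:*

*(a) $g_0=0$ and $\mathcal U=\mathcal U_1\setminus\mathcal U_2$, where $\mathcal U_1$ is compact and convex and $\mathcal U_2\subset\mathcal U_1$ is open in $\mathbb R^m$.*

*(b) $\mathcal U=\{1\le g_0\le\rho\}$, where $g_0$ is convex on $\mathbb R^m$ and $\{g_0\le\rho\}$ is compact. In this case put $\mathcal U_2=\{g_0<1\}$.*

*In the time-invariant case, assume also that no equilibrium in $\mathcal X$ has its control in $\mathcal U_2$. Then the conclusions of Corollary 1 hold.*

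**Proof:** In (a), $\mathcal V=\mathcal U_1\times\{0\}$. A point that is not realizable has $u\in\mathcal U_2$, so its smallest face has dimension $m$.

In (b), every point of $\mathcal V$ satisfies $g_0(u)\le\sigma$ and $1\le\sigma\le\rho$. A point that is not realizable therefore has $g_0(u)<1$. Then $u$ is interior to $\{g_0\le\sigma\}=\operatorname{conv}\{g_0=\sigma\}$, so $\dim L(u,\sigma)\ge m$.

In both cases Condition 2 follows from $m>\bar r+1$. ∎

For an arbitrary $\mathcal U$, the theorem limits how many control values must be mixed.

**Corollary 3** *At each time at which (11) holds, $\omega'(t)$ is a convex combination of at most $r(x'(t))+2$ points $(u,g_0(u))$ with $u\in\mathcal U$.*

**Proof:** Apply Carathéodory's theorem in the smallest face containing $\omega'(t)$. The extreme points of this face lie on the graph of $g_0$ over $\mathcal U$. ∎

The usual Carathéodory bound grows with the dimension of the problem, whereas this one does not. For example, a generic time-varying switched system without state constraints never needs to chatter among more than two modes at once. Dynamics that are polynomial of fixed degree in the control are covered by treating the monomials as inputs.

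Finally, we give an analogue of Theorem 2 of [1], which concerns every optimal control.

**Corollary 4** *Assume Condition 1. Consider an optimal solution of the RCP along which no state constraint is active and $B$ has rank $m$. Suppose that one of the following holds:*

*(a) $g_0=0$, and the boundary data do not locally minimize $h_0$ on $\mathcal E$.*

*(b) $g_0>0$ on $\mathcal U$, and every small decrease of $t_f$ alone keeps the boundary data in $\mathcal E$ and does not increase $h_0$.*

*Then $\dim L(\omega(t))\le1$ for almost every $t$ with $\dot z(t)\neq0$.*

**Proof:** By optimality, $\sigma$ is least in its fiber a.e. Since $B$ has rank $m$, the solution is reduced. Suppose that $\mathcal T$ has positive measure, and take an interval $[\alpha,\beta]$ from Lemma 7.

Change the boundary data slightly, truncating or extending $\omega$ as needed. Integrate forward to $\alpha$ and backward to $\beta$, and join the resulting states by Lemma 7. In (a), the new data can be chosen to decrease $h_0$. In (b), decreasing $t_f$ strictly decreases $\xi(t_f)$. Both contradict optimality. ∎

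## 5 Examples

The first example shows that Condition 1 cannot be omitted. Take
$$\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=1+x_1^2+x_2^2,\qquad1\le\|u\|\le2 .$$
The only relaxed control that steers $0$ to $(0,0,1)$ in unit time is $u=0$, which lies in the hole. By Lemma 1 and Corollary 2, arbitrarily small time-varying perturbations of this system remove such losses for all boundary conditions at once.

The second family of examples shows that faces of dimension $r+1$ are needed, and that no small perturbation changes this.

**Theorem 2** *Let $K\subset\mathbb R^m$ be compact and convex, and let $u_*$ lie in the relative interior of a face of dimension $r+1\ge1$. Suppose that $K$ is a polytope or that $m=r+1$. Let $\mathcal N$ be a neighborhood of $u_*$. Take $\nu=1$, $x=(w,x_1,x_2)\in\mathbb R^r\times\mathbb R^2$, and $\mathcal X=\{w\le0\}$.*

*In both the time-varying and time-invariant cases, there is a nonempty open set of $F$ with the following property. Some boundary data are joined by exactly one feasible $K$-valued control. This control lies in $\mathcal N$ and in the relative interior of the given face, and its trajectory has $\dot x\ne0$ and all $r$ constraints active.*

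**Proof:** Choose affine control coordinates $u=(u',u'')$ in which $u_*=0$ and the face spans $\{u''=0\}$. There is a linear function $\ell$ with $\ell(u'')\ge\|u''\|$ on $K$. For a polytope, scale a functional that exposes the face. For $m=r+1$, the variable $u''$ is absent.

Let $F$ be close in $C^4$, on a large box about the origin, to the model
$$(\dot w,\dot x_1)=u',\qquad\dot x_2=1+x_1^2-\sum_iw_i+\ell(u'').$$
Fix $T>0$ so small that trajectories starting near the origin stay well inside the unit box on $[0,T]$.

The control vector fields associated with $u'$ span the same space as fields
$$Y_0=\partial_{x_1}+b_0\partial_{x_2},\qquad Y_i=\partial_{w_i}+b_i\partial_{x_2}\quad(i=1,\dots,r),$$
where the functions $b_i$ are small. On $\{w=0\}$, let $Q_0(t,x_1,x_2)$ be the first integral of $Y_0$ that equals $x_2$ at $x_1=0$. Put
$$Q=Q_0-\sum_{i=1}^rw_i\,b_i(t,0,x_1,x_2)\,\partial_{x_2}Q_0 .$$
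Then $Q$ is close to $x_2$ in $C^3$, and $Y_0Q=\dots=Y_rQ=0$ on $\{w=0\}$.

In the coordinates $(w,x_1,Q)$ we have $\dot Q=\phi(t,w,x_1,Q,u)$. The function $\phi$ is affine in $u$, is $C^2$ close to the model expression for $\dot x_2$, and does not depend on $u'$ when $w=0$. For $w\le0$ and $u\in K$, it follows that
$$\phi\ge\phi_0(t,x_1,Q)+\tfrac12\Big(\sum_i|w_i|+\|u''\|\Big),\qquad\phi_0:=\phi|_{w=0,\,u=0}.\tag{12}$$
The function $\phi_0$ is strictly convex in $x_1$. Its minimizer $\chi(t,Q)$ is small in $C^1$. Denote its minimum by $\phi_*(t,Q)$.

Let $\dot Q_*=\phi_*(t,Q_*)$ with $Q_*(0)=0$. The curve $w=0$, $x_1=\chi(t,Q_*)$, $Q=Q_*$ is a trajectory. Its control has $u''=0$ and a small $u'$ determined by $(\dot w,\dot x_1)$, and $\dot x_2$ is close to $1$. It therefore has the stated properties.

Any feasible trajectory with the same initial state satisfies
$$\frac{d}{dt}(Q-Q_*)=k(t)(Q-Q_*)+\big(\phi-\phi_*(t,Q)\big)$$
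for a bounded function $k$. The last term is nonnegative by (12). If the final states agree, this term vanishes a.e. Then $Q=Q_*$, $w=0$, $u''=0$ and $x_1=\chi$, which determines the control. ∎

Take $K=\operatorname{conv}\mathcal U$. If $u_*\notin\mathcal U$ and $\mathcal N$ is disjoint from $\mathcal U$, these boundary data are feasible for the RCP and infeasible for the OCP. So the inequality $m\ge\bar r+2$ in Corollary 2 cannot be weakened.

We also obtain an exact criterion when $g_0=0$ and $\operatorname{conv}\mathcal U$ is a polytope. The relaxation is lossless for generic time-varying systems, for all state dimensions, boundary conditions and constraints with at most $\bar r$ active at once, if and only if $\mathcal U$ contains every face of $\operatorname{conv}\mathcal U$ of dimension at most $\bar r+1$.

## 6 Conclusions

For generic time-varying systems of the form (1), relaxed controls can be confined to faces of dimension at most one more than the number of active state constraints, without changing the end states or the cost. The bound is sharp, and it holds for generic time-invariant systems away from rest. It gives lossless convexification of control sets with holes when $m\ge\bar r+2$, with no assumption on the contact set or the boundary conditions. It also gives existence of optimal controls without convexity, under the usual compactness assumptions. The results do not cover rest arcs of time-invariant systems, running costs that depend on the state, or velocity constraints in second order systems.
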